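\documentclass{article}

\usepackage{amssymb,amsthm,amsmath}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Sp}{\mathcal{S}}
\newcommand{\graph}{\mathcal{G}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\sch}{sc}

\title{De Boor's problem for continuous splines on graphs and cube complexes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
On an interval, least squares approximation by splines of order $k$ is bounded in the maximum norm independently of the knots, as de Boor conjectured and Shadrin proved. We solve the corresponding problem on spaces glued from cubes. For continuous tensor product splines of order $k\ge2$, with matching knots and a constant density on each cube, the projection is bounded uniformly over all complexes of dimension $d$, all densities and all knots if and only if $(1+1/k)^d<2$. This covers every order on graphs, degree at least two on quadrilateral surfaces, and degree at least three in dimension three. Otherwise the bound fails even on closed manifolds tiled by unit cubes. Continuity cannot be strengthened to the Kirchhoff conditions: on any graph with a branch point, these make the projections unbounded in every $L_p$ with $p\ne2$. As a consequence, we determine how many derivatives must be prescribed at the vertices for splines that minimize a power of the Laplacian to be stable for all data sites. The main tool is a sharp inequality between the two ends of the spline reproducing kernel.
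\end{abstract}

{\small\textbf{\textit{MSC---}} 41A15, 41A05, 05C90, 65D07}

\section{Introduction}

Splines are often needed on spaces assembled from simple pieces, such as networks, or the surfaces and solids made of patches that occur in isogeometric analysis \cite{CHB}. The knots follow the data, so one wants stability bounds that do not depend on their position. Fuselier, Ward and Zhao \cite{FWZ} recently considered this issue for variational graph splines \cite{Pes09} with inverse distance weights. They proved that their one-point random walk spline has Lebesgue constant at most $3$ on every graph, and that the standard Laplacian spline admits no such bound. They also observed numerically that the latter approaches a cubic as an edge is filled with evaluation points. Here we ask how much geometry-independent stability remains when entire edges are filled in, the degree is arbitrary, and the edges may be replaced by cells of higher dimension.

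On an interval this is de Boor's problem. The $k$th derivative of the interpolant that minimizes $\norm{s^{(k)}}_2$ is an orthogonal projection of $f^{(k)}$ onto splines of order $k$. De Boor \cite{dB} conjectured that the orthogonal spline projection is bounded in $L_\infty$ independently of the knots. The piecewise linear case is due to Ciesielski \cite{Cie} and the general case to Shadrin \cite{Sha}; see \cite{Gol} for a shorter proof. The theorem has been refined to a kernel estimate \cite{PS} and carried over to the circle \cite{Pas}, to a single box \cite{PP}, and to perturbed spline spaces \cite{KP}. On triangulations, the analogous statement is false already for linear elements \cite{Osw}, and maximum norm estimates such as those of \cite{DST} restrict the grading of the mesh. To our knowledge, no bound for arbitrary knots and order was known on branched networks or on patches meeting in an arbitrary pattern.

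Our main result concerns continuous tensor product splines of order $k\ge2$ on a finite complex of cubes of dimension at most $d$. The knots must match across common faces, and each cube carries a constant density. We prove that the least squares projection has a maximum norm bound depending only on $k$ and $d$ if and only if
\begin{equation}\label{eq:threshold}
\Big(1+\frac1k\Big)^d<2
\end{equation}
(Theorems \ref{thm:main} and \ref{thm:sharp}). There is no restriction on the spacing of the knots, the relative sizes of the cubes, or the number of cubes at a vertex. Condition \eqref{eq:threshold} holds for all $k\ge 2$ on graphs, for $k\ge3$ when $d=2$, and for $k\ge4$ when $d=3$. For the remaining pairs $(k,d)$, a knot-independent bound still holds on each fixed complex. Variable densities with Lipschitz logarithm, as produced by curved patches, are allowed for all $k$ and $d$ once the largest knot spacing is small (Corollary \ref{cor:curved}).

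In the other direction, imposing the Kirchhoff condition on first derivatives destroys stability on every graph with a vertex of degree at least three (Theorem \ref{thm:branch}). On such a graph, consider splines that minimize $\norm{\Delta^ms}_2$ and interpolate at sites that include the vertices. The estimate $\norm{\Delta^ms}_\infty\le C\norm{\Delta^mf}_\infty$ holds for all sites if derivatives through order $2m-2$ are prescribed at the vertices, and fails if they are prescribed only through a lower order (Corollary \ref{cor:laplace}). For function values alone, this leaves just the cubic spline.

The positive results rest on a new univariate inequality: whatever the knots, the two ends of an interval interact with relative strength at most $1/k$ (Theorem \ref{thm:ends}). We obtain it from a quadratic identity for a spline that vanishes at its knots. Shadrin's proof \cite{Sha} also uses a quadratic invariant of such splines. His is constant and applies to even degree, while ours applies to odd degree and is piecewise quadratic. The separation of each edge into interior and end functions follows Crouzeix and Thom\'ee \cite{CT}, who used it for univariate finite elements.

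Section \ref{sec:prelim} collects the background, and Section \ref{sec:construction} puts the normal equations in a convenient form. The results are proved in Section \ref{sec:properties}, and their limits are discussed in Section \ref{sec:discussion}. The quadratic identity is derived in the appendix.

\section{Preliminaries}\label{sec:prelim}

Throughout, the order $k\ge2$ is fixed. We write $\norm{\cdot}_p$ both for the $L_p$ norm and for the operator norm on $L_p$.

\subsection{Spline Prerequisites}

For a finite set of knots $T\subset(0,1)$, let $S(T)$ consist of the $C^{k-2}$ functions on $[0,1]$ that are polynomials of degree less than $k$ on each knot interval. Let $P_T$ be the orthogonal projection of $L_2[0,1]$ onto $S(T)$, and let $K$ be its kernel. Thus $K(\cdot,x)\in S(T)$ and $\ip{g}{K(\cdot,x)}=g(x)$ for all $g\in S(T)$. In particular,
\begin{equation}\label{eq:extremal}
K(x,x)=\max\{g(x)^2: g\in S(T),\ \norm{g}_2=1\}.
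\end{equation}
When $T$ is empty, expansion in Legendre polynomials gives
\begin{equation}\label{eq:legendre}
K(0,0)=K(1,1)=\norm{K(\cdot,0)}_\infty=k^2,\qquad K(0,1)=(-1)^{k-1}k.
\end{equation}

We use three published facts. In them, $N_j$ denotes the B-splines of $S(T)$, normalized to sum to one.

First, Shadrin's theorem \cite{Sha} states that
\begin{equation}\label{eq:shadrin}
\Lambda:=\sup_T\norm{P_T}_\infty=\sup_T\,\max_x\norm{K(\cdot,x)}_1<\infty .
\end{equation}

Second, by \cite{PS}, the entries of the inverse Gram matrix of the $N_j$ satisfy $|a_{ij}|\le C\gamma^{|i-j|}/h_{ij}$. Here $C$ and $\gamma<1$ depend only on $k$, and $h_{ij}$ is the length of the longest knot interval in the convex hull of the supports of $N_i$ and $N_j$. Since $K(0,1)$ is the corner entry of this inverse,
\begin{equation}\label{eq:decay}
|K(0,1)|\le C\gamma^{|T|}/h,
\end{equation}
where $h$ is the length of the longest knot interval.

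Third, the B-spline basis is stable \cite[Chapters 4 and 12]{Sch}: for $1\le p\le\infty$,
\begin{equation}\label{eq:stablebasis}
\Big\lVert\sum_j|c_j|N_j\Big\rVert_p\le C\Big\lVert\sum_jc_jN_j\Big\rVert_p .
\end{equation}
This also holds for tensor product B-splines in $d$ variables, with $C$ depending only on $k$ and $d$.

\subsection{Graphs and Cube Complexes}

A \emph{cube complex} $\X$ of dimension at most $d$ is a union of finitely many \emph{cells}, each a copy of $[0,1]^j$ with $0\le j\le d$, glued by isometries of faces. Every face of a cell is a cell, and two cells are either disjoint or meet in a common face. Cells of dimensions $0$ and $1$ are called vertices and edges. The letter $Q$ always denotes a maximal cell.

Each $Q$ is given a weight $w_Q>0$, and we set
\[
\ip{f}{g}=\int fg\,d\mu:=\sum_Qw_Q\int_Qfg\,dx.
\]
The weights record the sizes of the cells. For example, a graph whose edges are segments of length $\rho_e$, measured by arclength, is the case $d=1$ with $w_e=\rho_e$. For boxes with arbitrary side lengths, $w_Q$ is the volume.

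\begin{definition}
A \emph{knot system} assigns a finite, possibly empty, set of interior knots to each edge, in such a way that parallel edges of a cell carry translates of the same set. The space $\Sp$ consists of the continuous functions on $\X$ whose restriction to each cell lies in the tensor product of the corresponding spaces $S(T)$. The orthogonal projection of $L_2(\mu)$ onto $\Sp$ is denoted by $P$.
\end{definition}

On a graph, the knots on different edges are unrelated. Since $P$ is self-adjoint, duality and interpolation give $\norm{P}_p\le\norm{P}_\infty$ for all $p$. A bound for $\norm{P}_\infty$ therefore makes $Pf$ a near-best approximation to $f$ in every $L_p$.

\section{Construction of the Projection}\label{sec:construction}

We start with one interval. Let $\mathring S(T)$ be the space of splines in $S(T)$ that vanish at $0$ and $1$, and let $\Pi$ be the orthogonal projection onto it. The \emph{end functions} $\psi_0,\psi_1\in S(T)$ are defined by the conditions $\psi_i\perp\mathring S(T)$ and $\psi_i(j)=\delta_{ij}$. Every $g\in S(T)$ then satisfies
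\begin{equation}\label{eq:split}
g=\Pi g+g(0)\psi_0+g(1)\psi_1 .
\end{equation}
Put $G_{ij}=\ip{\psi_i}{\psi_j}$. Since $K(\cdot,i)\perp\mathring S(T)$ for $i=0,1$, we have $K(\cdot,i)=\sum_jK(j,i)\psi_j$. Taking inner products with the end functions shows that
\begin{equation}\label{eq:gram}
(G_{ij})=\begin{bmatrix}K(0,0)&K(0,1)\\K(0,1)&K(1,1)\end{bmatrix}^{-1},
\qquad
\psi_i=\sum_{j=0}^1G_{ij}K(\cdot,j).
\end{equation}
The interaction of the two ends is measured by
\begin{equation}\label{eq:theta}
\theta(T):=\frac{|K(0,1)|}{\min\{K(0,0),K(1,1)\}}=\frac{|G_{01}|}{\min\{G_{00},G_{11}\}}.
\end{equation}

Now let $F$ be any cell of $\X$. Let $\mathring S(F)$ be the tensor product of the spaces $\mathring S(T)$ in the directions of $F$, and let $\Pi_F$ be the corresponding tensor product of the projections $\Pi$. For a vertex, $\mathring S(F)=\mathbb R$ and $\Pi_F$ is the identity.

If $Q\supset F$, write the points of $Q$ as $(x,z)$, with $x$ along $F$ and $z$ transverse to it. Let $\psi_{Q,F}(z)$ be the product, over the transverse directions, of the end functions that equal one on $F$. Empty products equal one. For $u\in\mathring S(F)$ define
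\[
E_Fu(x,z)=u(x)\psi_{Q,F}(z)\quad\text{on each }Q\supset F,
\]
and let $E_Fu=0$ on the other maximal cells. On a face of $Q$ that contains $F$, this formula restricts to one of the same form. On a face that does not contain $F$, it gives zero. Hence $E_Fu$ is continuous and belongs to $\Sp$.

For faces $F,F'$ of $Q$, write $F'\parallel F$ if they have the same coordinate directions. We then identify functions on $F'$ and $F$ by translation in $Q$. Set
\[
G_Q(F,F')=\int\psi_{Q,F}\,\psi_{Q,F'}\,dz,\qquad D_F=\sum_{Q\supset F}w_Q\,G_Q(F,F).
\]
Let $Y$ be the space of families $y=(y_F)$ with $y_F\in\mathring S(F)$, normed by $\norm{y}=\max_F\norm{y_F}_\infty$. We define $A:Y\to Y$ and $R:L_\infty\to Y$ by
\begin{align}
(Ay)_F&=\frac1{D_F}\sum_{Q\supset F}w_Q\sum_{F'\subset Q,\ F'\parallel F}G_Q(F,F')\,y_{F'},\label{eq:A}\\
(Rf)_F&=\frac1{D_F}\sum_{Q\supset F}w_Q\,\Pi_F\int f|_Q(\cdot,z)\,\psi_{Q,F}(z)\,dz.\label{eq:R}
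\end{align}

\begin{proposition}\label{prop:normal}
Every element of $\Sp$ has the form $g=\sum_FE_Fy_F$ with $y\in Y$. Such a function equals $Pf$ if and only if $Ay=Rf$.
\end{proposition}
\begin{proof}
Given $g\in\Sp$, put $y_F=\Pi_F(g|_F)$. On a cell $Q$, apply \eqref{eq:split} in every variable. Each resulting term selects, for each variable, either $\Pi$ or one of the two endpoints. This selection determines a face $F$, and the term is $E_Fy_F$.

If two faces $F,F'$ of $Q$ are not parallel, then $E_Fu$ and $E_{F'}u'$ are orthogonal on $Q$. Indeed, in some variable one of them lies in $\mathring S(T)$ while the other is a multiple of an end function. Therefore, for $g=\sum_FE_Fy_F$ and $u\in\mathring S(F)$,
\[
\ip{g-f}{E_Fu}=D_F\int_F(Ay-Rf)_F\,u\,dx .
\]
The functions $E_Fu$ span $\Sp$, which gives the second statement.
\end{proof}

\begin{example}\label{ex:linear}
Take $k=2$ on a graph. We may regard every knot as a vertex. Then $G_{00}=1/3$ and $G_{01}=1/6$, so $A=I+\frac12W$, where $W$ is the transition matrix of the random walk with edge weights $w_e$. Also $\norm{Rf}\le\frac32\norm{f}_\infty$. Hence $\norm{P}_\infty\le3$ on every graph. This is Ciesielski's argument \cite{Cie}.
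\end{example}

Example \ref{ex:linear} works because $A$ is diagonally dominant. For higher orders, Shadrin's theorem alone bounds $\theta(T)$ only by a constant depending on $k$, and this does not give dominance. We need the exact bound.

\section{Properties of the Projection}\label{sec:properties}

We first find the largest possible value of $\theta(T)$. We then use it to bound $P$, and show that the resulting condition on $k$ and $d$ is necessary. The last three subsections treat variable weights, smoother splines, and interpolation.

\subsection{The Two Ends of an Edge}

Let $T=\{t_1<\dots<t_n\}$, and define
\begin{equation}\label{eq:B}
b=K(\cdot,1),\qquad B(x)=\int_0^x\frac{(x-y)^{k-1}}{(k-1)!}\,b(y)\,dy .
\end{equation}
Then $B$ is a $C^{2k-2}$ spline of degree at most $2k-1$, and $B^{(k)}=b$. The definition and the reproducing property, applied to $(t_i-y)_+^{k-1}$ and to the powers of $1-y$, give
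\begin{equation}\label{eq:Bzeros}
B(t_i)=0,\qquad B^{(j)}(0)=0\ \ (j\le k-1),\qquad B^{(j)}(1)=0\ \ (j\le k-2),\qquad B^{(k-1)}(1)=1 .
\end{equation}
Let $J_i=b^{(k-1)}(t_i+)-b^{(k-1)}(t_i-)$.

\begin{lemma}\label{lem:signs}
For $1\le i\le n$ we have $(-1)^{k-1}B'(t_i)J_i\ge0$.
\end{lemma}
\begin{proof}
Let $a$ be the right endpoint of the last knot interval on which $B$ vanishes identically, and let $a=0$ if there is no such interval. By \eqref{eq:Bzeros}, $a<1$. Write $\sch(u)$ for the number of sign changes of $u$ on $(a,1)$. If $u$ is a continuous piecewise polynomial that is not identically zero there, the mean value theorem gives
\begin{equation}\label{eq:rolle}
\sch(u')\ge\sch(u)-1+\#\{x\in\{a,1\}:u(x)=0\}.
\end{equation}

Let $n'$ be the number of knots in $(a,1)$. The function $B$ has a finite number $z\ge n'$ of distinct zeros in $(a,1)$. Suppose that it does not change sign at $z'$ of them. Between consecutive zeros in $[a,1]$, the derivative $B'$ takes first the sign of $B$ and later the opposite sign. Hence $\sch(B')\ge z+z'+1$. The derivatives $B^{(j)}$ with $1\le j\le k-2$ vanish at both $a$ and $1$, and $B^{(k-1)}$ vanishes at $a$. So \eqref{eq:rolle} yields
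\begin{equation}\label{eq:count}
\sch(b)\ge z+z'+k-1 .
\end{equation}
On the other hand, $b^{(k-1)}$ is constant on each knot interval, so $\sch(b^{(k-1)})\le n'$.

If $a>0$, then $b,\dots,b^{(k-2)}$ also vanish at $a$. In that case \eqref{eq:rolle} gives $\sch(b^{(k-1)})\ge\sch(b)>n'$, which is impossible. Thus $a=0$ and $n'=n$. Now \eqref{eq:rolle} and \eqref{eq:count} give $n\ge z+z'$, so $z=n$ and $z'=0$. In other words, $B$ changes sign at each knot and has no other zero in $(0,1)$. Just to the left of $1$ its sign is $(-1)^{k-1}$, and therefore
\[
(-1)^{k-1+n-i}B'(t_i)\ge0 .
\]

By \eqref{eq:count} and $b(1)=K(1,1)>0$, there are $n+k$ points at which $b$ alternates strictly in sign, the last value being positive. Apply the mean value theorem $k-1$ times. This produces $n+1$ points, none of them a knot, at which $b^{(k-1)}$ alternates strictly, again with the last value positive. There must be one such point in each knot interval. Hence $(-1)^{n-i}J_i>0$, and the lemma follows.
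\end{proof}

\begin{theorem}\label{thm:ends}
For every knot set $T$,
\[
|K(0,1)|\le k\qquad\text{and}\qquad\theta(T)\le\frac1k .
\]
Equality holds in both when $T$ is empty.
\end{theorem}
\begin{proof}
In Appendix \ref{sec:formulas} we derive from \eqref{eq:Bzeros} the identity
\begin{equation}\label{eq:identity}
k^2=K(0,1)^2+2\sum_{i=1}^n(-1)^{k-1}B'(t_i)J_i\,(1-t_i)^2 .
\end{equation}
Every term of the sum is nonnegative by Lemma \ref{lem:signs}, so $|K(0,1)|\le k$. Since $S(T)$ contains the polynomials of degree less than $k$, \eqref{eq:extremal} and \eqref{eq:legendre} show that $K(0,0)$ and $K(1,1)$ are at least $k^2$. The case of equality is \eqref{eq:legendre}.
\end{proof}

\begin{example}
Let $k=2$ and $T=\{1/2\}$. The values of $b$ at $0,1/2,1$ are $1,-2,7$. Thus $B'(1/2)=-1/4$ and $J_1=24$, and \eqref{eq:identity} reads $4=1+3$.
\end{example}

We also need rough bounds for the end functions. Here $\Lambda$ is the constant in \eqref{eq:shadrin}.

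\begin{lemma}\label{lem:psi}
For every $T$ and $i=0,1$,
\[
\norm{\psi_i}_1\le2\Lambda G_{ii},\qquad\norm{\psi_i}_\infty\le2k\Lambda,\qquad\norm{\Pi}_\infty\le5k\Lambda^2 .
\]
Moreover, $\theta(T)\le C\gamma^{|T|}$, with $C$ and $\gamma$ as in \eqref{eq:decay}.
\end{lemma}
\begin{proof}
The first bound follows from \eqref{eq:gram}, \eqref{eq:shadrin} and $\theta(T)\le1/2$.

Let $[0,h_0]$ be the first knot interval. Testing \eqref{eq:extremal} with $(h_0-x)_+^{k-1}$ gives $K(0,0)\ge(2k-1)/h_0$, and the same argument applies at $1$. Together with \eqref{eq:decay}, this proves the bound for $\theta(T)$.

Next, let $\kappa$ be the polynomial of degree less than $k$ that represents evaluation at $0$ on such polynomials in $L_2[0,h_0]$, extended by zero. Then $K(\cdot,0)=P_T\kappa$, and $\norm{\kappa}_\infty=k^2/h_0$ by \eqref{eq:legendre}. Hence $\norm{K(\cdot,0)}_\infty\le k\Lambda K(0,0)$, and likewise at $1$. By \eqref{eq:gram}, $G_{ii}K(i,i)\le(1-\theta(T)^2)^{-1}\le4/3$. It follows that
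\[
\norm{\psi_0}_\infty\le k\Lambda\big(G_{00}K(0,0)+\tfrac12G_{11}K(1,1)\big)\le2k\Lambda,
\]
and the same holds for $\psi_1$. Finally, $\Pi=\Pi P_T$, so \eqref{eq:split} gives $\norm{\Pi}_\infty\le(1+4k\Lambda)\Lambda$.
\end{proof}

\subsection{Infinity Norm of the Projection}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $k\ge2$, and let $\X$ be a cube complex of dimension at most $d$, with arbitrary weights $w_Q$ and an arbitrary knot system.
\begin{enumerate}
\item[(i)] If $(1+1/k)^d<2$, then
\[
\norm{P}_\infty\le\frac{(25k^2\Lambda^3)^d}{2-(1+1/k)^d}.
\]
\item[(ii)] For all $k$ and $d$ there are constants $N(k,d)$ and $C(k,d)$ such that $\norm{P}_\infty\le C(k,d)$ whenever every edge has at least $N(k,d)$ knots.
\item[(iii)] In all cases, $\norm{P}_\infty$ is bounded in terms of $k$, $d$ and the number of cells of $\X$.
\end{enumerate}
\end{theorem}
\begin{proof}
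If $F$ has dimension $j$, Lemma \ref{lem:psi} gives
\[
\norm{\Pi_F}_\infty\le(5k\Lambda^2)^j,\qquad\norm{\psi_{Q,F}}_1\le(2\Lambda)^{d-j}G_Q(F,F).
\]
So \eqref{eq:R} yields $\norm{Rf}\le(5k\Lambda^2)^d\norm{f}_\infty$. Summing over the faces of a cell, we also have
\[
\Big\lVert\sum_FE_Fy_F\Big\rVert_\infty\le(1+4k\Lambda)^d\norm{y}.
\]
If $A$ is invertible, Proposition \ref{prop:normal} therefore gives
\begin{equation}\label{eq:reduction}
\norm{P}_\infty\le(25k^2\Lambda^3)^d\norm{A^{-1}} .
\end{equation}

Let $\theta$ be the largest value of $\theta(T)$ over the edges. For a class of parallel faces of $Q$, the matrix $G_Q(F,F')$ is a tensor product of at most $d$ matrices $(G_{ij})$. By \eqref{eq:theta},
\[
\sum_{F'\parallel F}|G_Q(F,F')|\le(1+\theta)^d\,G_Q(F,F).
\]
The terms with $F'=F$ in \eqref{eq:A} add up to $y_F$. Consequently
\begin{equation}\label{eq:dominance}
\norm{A-I}\le(1+\theta)^d-1 .
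\end{equation}
Part (i) now follows from Theorem \ref{thm:ends} and the Neumann series. For (ii), use the last statement of Lemma \ref{lem:psi} to choose $N(k,d)$ so that $(1+\theta)^d\le3/2$.

For (iii), note that $A$ is self-adjoint for the inner product $\sum_FD_F\int_Fy_Fy_F'$ on $Y$. As a quadratic form, each matrix $(G_{ij})$ is at least half of its diagonal part. Taking tensor products shows that every eigenvalue of $A$ is at least $2^{-d}$.

We next bound the number of distinct eigenvalues. For each isometry $\tau:F\to F'$ of cells that carries knots to knots, let $U_\tau y$ have the component $y_{F'}\circ\tau$ at $F$ and zero elsewhere. A product of two such operators is zero or of the same kind. Their span is thus an algebra, and it contains $I$ and $A$. If $\X$ has $n$ cells, the dimension of this algebra is at most $M=n^22^dd!$. Hence $A$ has at most $M$ distinct eigenvalues $\lambda_i$, and $\prod_i(I-A/\lambda_i)=0$. Expanding the product expresses $A^{-1}$ as a polynomial in $A$ whose degree and coefficients are bounded in terms of $M$ and $d$. Now apply \eqref{eq:dominance} and \eqref{eq:reduction}.
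\end{proof}

For $k\ge2$ the number $(1+1/k)^d$ is never equal to $2$. The next theorem therefore shows that the condition in (i) is necessary.

\begin{theorem}\label{thm:sharp}
Suppose that $k\ge2$ and $(1+1/k)^d>2$. Then $\norm{P}_\infty$ is unbounded over the cube complexes that are closed connected $d$-manifolds, even with all weights equal to one and no interior knots.
\end{theorem}
\begin{proof}
The hypothesis forces $d\ge2$. Divide the boundary of $[0,n]^d$ into unit cubes and subdivide barycentrically. This gives a triangulated $(d-1)$-sphere $\Sigma$ whose vertex degrees are bounded in terms of $d$. Let $V$ be its vertex set and $M$ its number of facets, so that $M\to\infty$ with $n$.

Let $\X$ be the union of those faces of $[0,1]^V$ whose free coordinates form a simplex of $\Sigma$. This is a standard construction \cite[Section 1.2]{Dav}. The complex is connected, and the link of every vertex is $\Sigma$, so it is a closed $d$-manifold. We identify its vertices with subsets $v\subset V$. The maximal cells at $v$ correspond to the facets $\sigma$ of $\Sigma$, and the vertices of such a cell are the symmetric differences $v\triangle H$ with $H\subset\sigma$.

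We consider families $y\in Y$ supported on the vertices; the operator $A$ preserves this class. Put $\varepsilon=(-1)^k$. By \eqref{eq:legendre} and \eqref{eq:gram}, $G_{00}=G_{11}$ and $G_{01}=\varepsilon G_{00}/k$. Hence
\begin{equation}\label{eq:Avertex}
(Ay)_v=\frac1M\sum_\sigma\sum_{H\subset\sigma}(\varepsilon/k)^{|H|}\,y_{v\triangle H}.
\end{equation}
Let $c(v)$ be the smallest number of simplices of $\Sigma$ whose vertices cover $v$. Define
\[
\beta=(1+1/k)^d-1>1,\qquad y_v=\varepsilon^{|v|}(-\beta)^{-c(v)} .
\]

Call a facet $\sigma$ \emph{far} from $v$ if no simplex of $\Sigma$ meets both $\sigma$ and $v$. For such a facet, $c(v\triangle H)=c(v)+1$ for every nonempty $H\subset\sigma$. The inner sum in \eqref{eq:Avertex} is then
\[
y_v\Big(1-\beta^{-1}\sum_{\emptyset\ne H\subset\sigma}k^{-|H|}\Big)=0 .
\]
The number of other facets is at most $C_d|v|\le C_d\,d\,c(v)$. For each of them $c(v\triangle H)\ge c(v)-1$, so the inner sum has modulus at most $(1+\beta)\beta^{1-c(v)}$. Since $c\beta^{-c}$ is bounded for $c\ge0$, we obtain $\norm{Ay}\le C/M$, with $C$ depending only on $k$ and $d$.

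Now define $f$ on each maximal cell $Q=[0,1]^d$ by
\[
f(x)=G_{00}^d\sum_{v\in Q}(Ay)_v\prod_{i=1}^dK(x_i,v_i),
\]
where $v$ runs over the vertices of $Q$. Then $\norm{f}_\infty\le C'/M$. The reproducing property gives $(Rf)_v=(Ay)_v$ at each vertex. The other components of $Rf$ vanish, because $K(\cdot,0)$ and $K(\cdot,1)$ are orthogonal to $\mathring S(T)$. By Proposition \ref{prop:normal}, $Pf=\sum_vE_vy_v$. This function equals $1$ at the vertex $\emptyset$, so $\norm{P}_\infty\ge M/C'$.
\end{proof}

\subsection{Variable Weights}

For a curved patch, the weight is the Jacobian of the parametrization and is not constant. Because Theorem \ref{thm:main} is uniform in the weights, the usual device of freezing coefficients applies. Perturbations of the projection on an interval are treated in \cite{KP}.

\begin{corollary}\label{cor:curved}
Let $k\ge2$, $d\ge1$ and $L\ge0$. Suppose that the weights are positive functions with $|\log w_Q(x)-\log w_Q(x')|\le L|x-x'|_\infty$ on each $Q$. There is $h_0=h_0(k,d,L)>0$ such that $\norm{P}_\infty\le C(k,d)$ whenever all knot intervals have length at most $h_0$.
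\end{corollary}
\begin{proof}
Let $g=Pf$, and choose $x_0$ with $|g(x_0)|=\norm{g}_\infty$. Let $\phi_v$ be the continuous function that is multilinear on each cell, equals one at the vertex $v$, and vanishes at the other vertices. Put $\varrho(x,x')=\sum_v|\phi_v(x)-\phi_v(x')|$. This satisfies the triangle inequality, and within a cell
\[
|x-x'|_\infty\le\varrho(x,x')\le2d\,|x-x'|_\infty .
\]
For a small $\eta>0$, let $\chi=(1-\varrho(\cdot,x_0)/\eta)_+$.

Given $u\in\Sp$, form $\tilde u$ by multiplying each B-spline coefficient of $u$, on each cell, by the value of $\chi$ at the corresponding Greville point. A B-spline that does not vanish on a face has its Greville point on that face, so $\tilde u\in\Sp$. The support of a B-spline contains its Greville point and has sides of length at most $kh_0$. Thus \eqref{eq:stablebasis} gives
\begin{equation}\label{eq:super}
\norm{\tilde u-\chi u}_{L_p(Q)}\le C(h_0/\eta)\norm{u}_{L_p(Q)},\qquad p=1,\infty .
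\end{equation}

In each $Q$ choose a point $x_Q$, with $\chi(x_Q)>0$ if possible. Let $\mu_0$ be the measure with the constant weights $w_Q(x_Q)$, and let $\kappa\in\Sp$ represent evaluation at $x_0$ with respect to $\mu_0$. For small $h_0$, Theorem \ref{thm:main}(ii) gives $\norm{\kappa}_{L_1(\mu_0)}\le C$. We have $\tilde g(x_0)=\int\tilde g\kappa\,d\mu_0$ and $\chi(x_0)=1$. Applying \eqref{eq:super} to $g$ and to $\kappa$, we find
\[
\Big|g(x_0)-\int g\tilde\kappa\,d\mu_0\Big|\le C(h_0/\eta)\norm{g}_\infty .
\]

On each $Q$, the function $\tilde\kappa$ is supported within distance $2\eta+kh_0$ of $x_Q$. If $h_0\le\eta$ and $L\eta\le1$, the density $d\mu/d\mu_0$ differs from one by at most $CL\eta$ there. Since $\int g\tilde\kappa\,d\mu=\int f\tilde\kappa\,d\mu$, it follows that
\[
\norm{g}_\infty\le C\norm{f}_\infty+C(h_0/\eta+L\eta)\norm{g}_\infty,
\]
with $C$ depending only on $k$ and $d$. Choose $\eta$, and then $h_0$, so that the last term is at most $\frac12\norm{g}_\infty$.
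\end{proof}

\subsection{Smoothness at a Branch Point}

For the rest of the section, $\graph$ is a finite connected graph with fixed edge lengths, measured by arclength. Derivatives at a vertex are taken along each incident edge, in the direction away from the vertex. The \emph{Kirchhoff condition of order $j$} requires the $j$th derivatives at the vertex to be equal if $j$ is even, and to sum to zero if $j$ is odd. These are the conditions that define the powers of the Laplacian $\Delta=d^2/dx^2$ on $\graph$.

Let $\Sp_r$ be the space of splines in $\Sp$ that satisfy the conditions of orders $0,\dots,r$ at every vertex, and let $P_r$ be the orthogonal projection onto it. Then $P_0=P$ is uniformly bounded by Theorem \ref{thm:main}. One more condition is already too many.

\begin{theorem}\label{thm:branch}
Suppose that $\graph$ has a vertex of degree at least three. Let $1\le r\le k-1$ and $p\in[1,\infty]\setminus\{2\}$. Then $\norm{P_r}_p$ is unbounded over the knot systems on $\graph$ with at most $3(r+1)$ knots.
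\end{theorem}
\begin{proof}
By duality we may assume $p<2$. Let $e_1,e_2,e_3$ be edges at a vertex $o$, each parametrized by the distance $x$ from $o$. Let $\ell$ be the largest odd integer not exceeding $r$, and let $n=\lfloor r/2\rfloor+1$. For small $\epsilon>0$ put $\delta=\epsilon^{1+1/(2\ell)}$, so that $(\epsilon/\delta)^\ell=\epsilon^{-1/2}$.

On $e_1$ take the knots $\delta/i$ for $1\le i\le n$, together with $r+1$ fixed interior points. On $e_2$ take the knots $i\epsilon$ for $1\le i\le r+1$. The other edges have no knots. All constants below are independent of $\epsilon$. We normalize derivatives at $o$ by
\[
\partial_jg=\frac{(k-1-j)!}{(k-1)!}\,g^{(j)}(0),\qquad\text{so that}\qquad\partial_j(1-x/t)_+^{k-1}=(-1/t)^j .
\]

We first construct an element of $\Sp_r$. By solving Vandermonde systems, we obtain the following combinations of the functions $(1-x/t)_+^{k-1}$. Each is extended by zero off its edge.
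\begin{itemize}
\item On $e_1$, using the fixed knots, a function $v$ with $\partial_0v=1$ and $\partial_jv=0$ for $1\le j\le r$.
\item On $e_1$, using the knots $\delta/i$, a function $u_1$ with $\partial_0u_1=-1$ and $\partial_ju_1=0$ for even $j$ with $2\le j\le r$. Its coefficients do not depend on $\delta$, so $|\partial_ju_1|\le C\delta^{-j}$.
\item On $e_2$, a function $u_2$ with $\partial_ju_2=0$ for even $j\le r$ and $\partial_ju_2=-\partial_ju_1$ for odd $j\le r$. Its coefficients are at most $C(\epsilon/\delta)^\ell=C\epsilon^{-1/2}$.
\end{itemize}
With $u=u_1+u_2$ we then have
\begin{equation}\label{eq:primal}
v+u\in\Sp_r,\qquad\norm{u}_p\le C\epsilon^{1/p-1/2}.
\end{equation}

Next we construct a functional that annihilates $\Sp_r$. Choose $a_0,\dots,a_{n-1}$ so that the polynomial $\sum_{j<n}a_jz^{2j}-z^\ell$ vanishes at $z=1,\dots,n$. By Descartes' rule of signs it must have $n+1$ nonzero terms, so $a_0\ne0$. For a function $g$ whose restriction $g_e$ to each edge is a spline with the given knots, let
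\[
\lambda(g)=\sum_{j<n}a_j\delta^{2j}\big(\partial_{2j}g_{e_1}-\partial_{2j}g_{e_3}\big)+\delta^\ell\sum_{e\ni o}\partial_\ell g_e .
\]
Then $\lambda$ vanishes on $\Sp_r$, and $\lambda(v)=a_0$.

By the choice of the $a_j$, the functional $\lambda$ also annihilates the functions $(1-ix/\delta)_+^{k-1}$ on $e_1$. We may therefore replace $g_{e_1}$, in the formula for $\lambda(g)$, by its polynomial piece between $\delta$ and the first fixed knot. On every edge except $e_2$, the contribution to $\lambda(g)$ is thus a uniformly bounded functional of a polynomial on a fixed interval. On $e_2$ it is $\delta^\ell\partial_\ell g_{e_2}$, which is represented on $[0,\epsilon]$ by a function of size at most $C\delta^\ell\epsilon^{-\ell-1}=C\epsilon^{-1/2}$. Hence
\[
\lambda(g)=\ip{g}{\varphi_0}+\ip{g}{\varphi_2},\qquad\norm{\varphi_0}_\infty\le C,\qquad\norm{\varphi_2}_p\le C\epsilon^{1/p-1/2},
\]
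where $\varphi_2$ is supported on $e_2$. In particular, $\ip{v}{\varphi_0}=a_0$.

By \eqref{eq:primal}, $P_rv=v+u-P_ru$. Therefore
\[
0=\lambda(P_rv)=a_0+\ip{u-P_ru}{\varphi_0}+\ip{v}{P_r\varphi_2}.
\]
This gives $|a_0|\le C(1+\norm{P_r}_p)\,\epsilon^{1/p-1/2}$, and we let $\epsilon\to0$.
\end{proof}

\subsection{Interpolation by Laplacian Splines}

We now return to interpolation. Variational splines for powers of the Laplacian on metric graphs were studied by Pesenson \cite{Pes06}. We also allow derivative data at the vertices.

Let $m\ge1$. The domain of $\Delta^m$ consists of the functions that are $H^{2m}$ on each edge and satisfy the Kirchhoff conditions of orders less than $2m$. Fix a finite set of sites $X\subset\graph$ that contains all vertices, and an integer $\nu$ with $0\le\nu\le2m-2$. Let $Z$ consist of the functions in the domain that vanish on $X$ and whose derivatives through order $\nu$ vanish at the vertices. For $f$ in the domain, the \emph{Laplacian spline} $s$ is the element of $f+Z$ that minimizes $\norm{\Delta^ms}_2$. The choice $\nu=0$ corresponds to function values alone. Let $h$ be the largest gap between consecutive sites on an edge.

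\begin{corollary}\label{cor:laplace}
If $\nu=2m-2$, then
\[
\norm{\Delta^ms}_\infty\le C\norm{\Delta^mf}_\infty\qquad\text{and}\qquad\norm{f-s}_\infty\le Ch^{2m}\norm{\Delta^mf}_\infty,
\]
where $C$ depends only on $m$. If $\nu<2m-2$ and $\graph$ has a vertex of degree at least three, then the first estimate does not hold with any constant independent of $X$ and $f$.
\end{corollary}
\begin{proof}
Put $k=2m$ and $r=k-2-\nu$, and use the sites that are not vertices as knots. The kernel of $\Delta^m$ consists of the constants, so $\Delta^m$ is injective on $Z$. By the compactness of the embedding $H^{2m}\subset L_2$ on each edge, $\Delta^mZ$ is closed in $L_2$.

Testing with functions supported inside the edges shows that any $g\perp\Delta^mZ$ is a spline of order $k$ on each edge. For such a spline and $u\in Z$, integration by parts in $\ip{g}{\Delta^mu}$ leaves only the vertex terms $\pm\sum_eg_e^{(j)}u_e^{(k-1-j)}$ with $j\le r$. If $j$ is even, the vector $(u_e^{(k-1-j)})_e$ ranges over all vectors with sum zero. If $j$ is odd, it ranges over the constant vectors. These vectors can be chosen independently, so $(\Delta^mZ)^\perp=\Sp_r$. It follows that $s$ exists, is unique, and satisfies
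\[
\Delta^ms=P_r\Delta^mf .
\]

If $r=0$, the first estimate is Theorem \ref{thm:main}(i) with $d=1$. Moreover, every point of an edge lies in a subinterval of length at most $kh$ that contains $k$ zeros of $f-s$, counted with multiplicity. The remainder formula for polynomial interpolation then gives the second estimate.

Finally, every bounded function with mean zero is of the form $\Delta^mf$, and $P_r$ fixes constants. The first estimate would therefore imply $\norm{P_r}_\infty\le2C+1$. For $r\ge1$ this contradicts Theorem \ref{thm:branch}.
\end{proof}

\begin{remark}
Let $m=1$ and regard all sites as vertices. By Example \ref{ex:linear}, the first estimate holds with $C=3$. If $\mathcal L$ is the graph Laplacian with the inverse distance weights $1/\rho_{uv}$ of \cite{FWZ}, the normal equations become
\[
\sum_{u\sim v}\frac{\rho_{uv}}6\big(2s''(v)+s''(u)\big)=-\mathcal Lf(v).
\]
At a vertex where $|s''|$ is largest, they give $\norm{s''}_\infty\le12\rho_{\min}^{-2}\max_X|f|$. Comparison with the linear interpolant then bounds the Lebesgue constant by $1+\frac32(\rho_{\max}/\rho_{\min})^2$ on every graph. This is the counterpart, for the continuous energy, of the bound anticipated in \cite{FWZ} for the one-point standard Laplacian spline.
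\end{remark}

\section{Discussion}\label{sec:discussion}

On a network, one may use splines of any degree and of full smoothness along the edges, with arbitrary knots, provided that only continuity is required at the junctions. In higher dimensions the same is true once the degree is large enough: condition \eqref{eq:threshold} is equivalent to $k>(2^{1/d}-1)^{-1}$, which is about $d/\log2$.

Some questions remain open. In the manifolds of Theorem \ref{thm:sharp}, the number of cubes at a vertex tends to infinity. We have not determined whether the threshold is lower for a prescribed bound on this number, or for meshes of domains in $\mathbb R^d$. We have also not treated knots that fail to match across faces, or variable weights on coarse meshes. Finally, the constant in Theorem \ref{thm:main}(i) is not optimal, as Example \ref{ex:linear} shows.

\begin{thebibliography}{99}

\bibitem{dB} C. de Boor. The quasi-interpolant as a tool in elementary polynomial spline theory. In \emph{Approximation Theory}, pages 269--276. Academic Press, 1973.

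\bibitem{Cie} Z. Ciesielski. Properties of the orthonormal Franklin system. \emph{Studia Math.}, 23:141--157, 1963.

\bibitem{CHB} J. A. Cottrell, T. J. R. Hughes, and Y. Bazilevs. \emph{Isogeometric Analysis: Toward Integration of CAD and FEA}. Wiley, 2009.

\bibitem{CT} M. Crouzeix and V. Thom\'ee. The stability in $L_p$ and $W^1_p$ of the $L_2$-projection onto finite element function spaces. \emph{Math. Comp.}, 48:521--532, 1987.

\bibitem{Dav} M. W. Davis. \emph{The Geometry and Topology of Coxeter Groups}. Princeton University Press, 2008.

\bibitem{DST} L. Diening, J. Storn, and T. Tscherpel. On the Sobolev and $L^p$-stability of the $L^2$-projection. \emph{SIAM J. Numer. Anal.}, 59:2571--2607, 2021.

\bibitem{FWZ} E. Fuselier, J. P. Ward, and J. Zhao. Interpolation in path-connected metric spaces using splines on embedded graphs. arXiv:2610.15172, 2026.

\bibitem{Gol} M. von Golitschek. On the $L_\infty$-norm of the orthogonal projector onto splines. A short proof of A. Shadrin's theorem. \emph{J. Approx. Theory}, 181:30--42, 2014.

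\bibitem{KP} K. Keryan and M. Passenbrunner. Orthoprojectors on perturbations of splines spaces. arXiv:2004.14365, 2020.

\bibitem{Olv} P. J. Olver. \emph{Classical Invariant Theory}. Cambridge University Press, 1999.

\bibitem{Osw} P. Oswald. A counterexample concerning the $L_2$-projector onto linear spline spaces. \emph{Math. Comp.}, 77:221--226, 2008.

\bibitem{Pas} M. Passenbrunner. Orthogonal projectors onto spaces of periodic splines. \emph{J. Complexity}, 42:85--93, 2017.

\bibitem{PP} M. Passenbrunner and J. Prochno. On almost everywhere convergence of tensor product spline projections. \emph{Michigan Math. J.}, 68:3--17, 2019.

\bibitem{PS} M. Passenbrunner and A. Shadrin. On almost everywhere convergence of orthogonal spline projections with arbitrary knots. \emph{J. Approx. Theory}, 180:77--89, 2014.

\bibitem{Pes06} I. Pesenson. Analysis of band-limited functions on quantum graphs. \emph{Appl. Comput. Harmon. Anal.}, 21:230--244, 2006.

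\bibitem{Pes09} I. Pesenson. Variational splines and Paley--Wiener spaces on combinatorial graphs. \emph{Constr. Approx.}, 29:1--21, 2009.

\bibitem{Sch} L. L. Schumaker. \emph{Spline Functions: Basic Theory}. Cambridge University Press, third edition, 2007.

\bibitem{Sha} A. Yu. Shadrin. The $L_\infty$-norm of the $L_2$-spline projector is bounded independently of the knot sequence: a proof of de Boor's conjecture. \emph{Acta Math.}, 187:59--137, 2001.

\end{thebibliography}

\appendix

\section{Formulas for the Endpoint Kernel}\label{sec:formulas}

We prove \eqref{eq:identity}. Let $B$ be as in \eqref{eq:B}, put $q=2k-1$, and define
\[
\Theta=(-1)^{k-1}\sum_{j=0}^{q-1}(-1)^j(j+1)(q-j)\,B^{(j)}B^{(q-1-j)} .
\]
Up to a constant, this is a transvectant of $B$ with itself in the sense of classical invariant theory \cite{Olv}, but we only need to differentiate it.

The coefficient $(j+1)(q-j)$ vanishes at $j=-1$ and $j=q$, and $(j+1)(q-j)-j(q-j+1)=q-2j$. Between the knots we have $B^{(q+1)}=0$, so
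\begin{align*}
\Theta'&=(-1)^{k-1}\sum_{j=0}^{q}(-1)^j(q-2j)\,B^{(j)}B^{(q-j)},\\
\Theta''&=2(-1)^{k}\sum_{j=1}^{q}(-1)^j\,B^{(j)}B^{(q+1-j)},\\
\Theta'''&=0 .
\end{align*}

At a knot $t_i$, only $B^{(q)}$ is discontinuous, and its jump is $J_i$. This derivative does not occur in $\Theta$. In $\Theta'$ it is multiplied by $B$, which vanishes at $t_i$. Thus $\Theta$ and $\Theta'$ are continuous. The terms $j=1$ and $j=q$ show that $\Theta''$ jumps by $4(-1)^{k-1}B'(t_i)J_i$.

By \eqref{eq:Bzeros}, $\Theta(0)=\Theta'(0)=0$ and $\Theta''(0+)=2b(0)^2$. Therefore
\[
\Theta(x)=b(0)^2x^2+2\sum_{i=1}^n(-1)^{k-1}B'(t_i)J_i\,(x-t_i)_+^2 .
\]
At $x=1$, only the term $j=k-1$ survives in the definition of $\Theta$, again by \eqref{eq:Bzeros}. Hence $\Theta(1)=k^2$. Since $b(0)=K(0,1)$, this is \eqref{eq:identity}.

\end{document}
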